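# On Unique Decoding from Many Deletions: Two Square-Root Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the transmitted codeword is the only codeword containing the received word, for the two $t$-deletion channels considered by Mazooji.

For the uniform $t$-subsequence channel, where a tight bound was left open, we find the largest possible probability for a length $n$ codeword that has another codeword at Levenshtein distance $2d$. The formula is exact for $\sqrt{dn}+2d\le t\le (n-d)/(d+1)$. For fixed $d$, its distance from one is determined asymptotically for all $t\ge d$ with $n-t\to\infty$. Both results hold for every alphabet, and the behavior changes when $t$ has order $\sqrt n$.

For the uniform $t$-deletion channel with $m=n-t\ge1$ surviving symbols, the average probability for a binary code with $M$ codewords is at most $\frac2M\binom{n+m-1}{m}/\binom nm$. Hence only two codewords can be uniquely decoded with high probability when $m=o(\sqrt n)$. A matching construction shows that this number is $\exp((1+o(1))m^2/n)$ when $\sqrt n\ll m\ll n$. The same bounds show that the zero-undetected-error capacity of the binary deletion channel is $(1+o(1))(1-p)^2/\ln2$ bits as the deletion probability $p$ tends to one.

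## I. Introduction

A code that corrects deletions [2] is often exposed to more deletions than it was designed for. The receiver can still be certain of the message if exactly one codeword contains the received word. Mazooji [1] asked how large the probability of this event can be, and considered two channels that delete $t$ symbols. The *uniform $t$-deletion channel* deletes a uniformly random set of $t$ positions. The *uniform $t$-subsequence channel* picks uniformly among the distinct words that $t$ deletions can produce.

For the first channel, [1, Theorem 6] gives a tight bound for a codeword with a neighbor at Levenshtein distance $2d$. For $t\ge d$ it simplifies to $1-\binom td/\binom nd$. Two problems remain. No corresponding bound was found for the second channel, one obstacle being the lack of a formula for the size of a deletion ball. Also, the bound for the first channel ignores the cardinality of the code, so it does not tell us how many codewords can be decoded.

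For the first problem, we prove that the tight bound is

$$1-\Bigg[\sum_{k=0}^d\binom dk\binom{t-d+2k}{k}\Bigg]^{-1}$$

when $\sqrt{dn}+2d\le t\le(n-d)/(d+1)$. For fixed $d$, we also find its asymptotics whenever $t\ge d$ and $n-t\to\infty$. Earlier work bounds the size of one deletion ball [3]–[6], or the largest intersection of two [7]. Here we need the smallest intersection relative to the size of the ball. We obtain it by comparing the ball of a word with the ball of a subsequence, using a log-concavity theorem of Chase [8].

The second problem is related to channel capacity. Diggavi and Grossglauser [9] derived achievable rates for the binary deletion channel with exactly this decoder, and Drinea and Mitzenmacher [10] extended their approach to other run length distributions. The lower bound $0.1185(1-p)$ on the Shannon capacity [11] uses a different decoder. For uniformly random codes, unique decoding fails when $p>1/2$, although maximum likelihood decoding still gives a positive rate [12]. For arbitrary codes, the only upper bounds we know of are those on the Shannon capacity, such as [13]–[15]. By [11], these are at least linear in $1-p$.

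We show that the best rate for unique decoding of binary codes is quadratic in $1-p$ as $p\to1$, and we determine the leading constant. In particular, for $0.92\le p<1$, no binary code reaches the Shannon capacity under unique decoding. The upper bound is a counting inequality valid at every length. The quadratic loss is special to the binary alphabet.

Section II contains the preliminaries. Section III treats the uniform subsequence channel, and Section IV treats the uniform deletion channel. Section V considers larger alphabets and lists some questions, and Section VI concludes. The proof of the binary construction is in the appendix.

## II. Preliminaries

Let $\mathbb F_q=\{0,\dots,q-1\}$ with $q\ge2$. The symbols of a word $x$ are $x[1],\dots,x[|x|]$, and $a^k$ is the symbol $a$ repeated $k$ times. A *run* is a maximal constant substring. We write $y\preceq x$ if $y$ is a subsequence of $x$, and $x_S$ for the subsequence on a set $S$ of positions. The *leftmost embedding* of $y$ in $x$ matches each symbol of $y$ to the earliest available position.

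The deletion ball $D_s(x)$ is the set of subsequences of $x$ of length $|x|-s$. Put

$$N_s(x)=|D_s(x)|,\qquad F_x(X)=\sum_s N_s(x)X^s,$$

where $N_s(x)=0$ unless $0\le s\le|x|$. We write $[X^s]F$ for a coefficient. Inequalities between power series are meant coefficientwise.

Two words of length $n$ have Levenshtein distance $d_L=2d$ exactly when their longest common subsequences have length $n-d$.

We follow the channel notation of [1]. The uniform $t$-deletion channel is $\mathrm{UDC}_t$, and the uniform $t$-subsequence channel is $\mathrm{UBC}_t$. We also use the channel $\mathrm{DC}_p$, which deletes symbols independently with probability $p\in(0,1)$. For a code $C\subseteq\mathbb F_q^n$ of cardinality $M$, let $f_K(c,C)$ be the probability that the output of channel $K$ on input $c$ is a subsequence of no other codeword. Set

$$W_K(C)=\min_{c\in C}f_K(c,C),\qquad U_K(C)=\frac1M\sum_{c\in C}f_K(c,C).$$

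Let $B_d(n,q,K)$ be the maximum of $f_K(c,C)$ over all codes $C$ and all $c\in C$ that have another codeword at distance $2d$. Removing other codewords cannot decrease $f_K$, so

$$1-B_d(n,q,\mathrm{UBC}_t)=\min_{d_L(c,c')=2d}\frac{|D_t(c)\cap D_t(c')|}{N_t(c)}. \tag{1}$$

Our constructions use three standard facts.

- **Greedy codes.** A word of length $r$ shares a subsequence of length $r-b$ with at most $\binom rb^2q^b$ words of length $r$. Hence every $\mathcal U\subseteq\mathbb F_q^r$ contains a $b$-deletion correcting code of size at least $|\mathcal U|/(\binom rb^2q^b)$.
- **Chernoff bound.** A sum of independent indicators with mean at most $\nu$ exceeds $2\nu$ with probability at most $e^{-\nu/3}$.
- **Comparison of channels.** If $p=t/n$, then

$$1-f_{\mathrm{UDC}_t}(c,C)\le2\big(1-f_{\mathrm{DC}_p}(c,C)\big). \tag{2}$$

To see (2), note that further deletions cannot make an ambiguous word unique, so the left side is nondecreasing in $t$. Also, $\mathrm{DC}_p$ makes at least $t$ deletions with probability at least $1/2$, because an integer binomial mean is a median [16].

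## III. Bounds for the Uniform Subsequence Channel

### A. General Bounds

Throughout this section, $1\le d\le t<n$. We start from the following known result.

**Lemma 1** (Chase [8]). *For every word $x$ and $0<s<|x|$, we have $N_s(x)^2\ge N_{s-1}(x)N_{s+1}(x)$.*

The next two lemmas limit the growth of a deletion ball, first with its radius and then under an insertion into its center.

**Lemma 2.** *For $1\le s\le|x|$, we have $sN_s(x)\le|x|\,N_{s-1}(x)$.*

*Proof.* There are $sN_s(x)$ pairs $(y,i)$ in which $y\in D_s(x)$ and position $i$ is unused by the leftmost embedding of $y$. Write $y=y'y''$, where $y'$ is the part embedded before $i$. Then $y'$ is the longest prefix of $y$ that is a subsequence of $x[1]\cdots x[i-1]$. Map $(y,i)$ to $(w,i)$, where

$$w=y'\,x[i]\,y''\in D_{s-1}(x).$$

We show that this map is injective. Let $\ell$ be the length of the longest prefix of $w$ that is a subsequence of $x[1]\cdots x[i-1]$. The maximality of $y'$ gives $\ell\in\{|y'|,|y'|+1\}$. So $y$ arises from $w$ by deleting a symbol equal to $x[i]$ at position $\ell$ or $\ell+1$. If both positions hold this symbol, the two deletions give the same word. Thus $(w,i)$ determines $y$. ∎

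**Lemma 3.** *Let $G(X)=X+\frac1{1-X}$. If $z\in D_d(c)$, then $F_c\le G^dF_z$.*

*Proof.* By induction it suffices to take $d=1$. Write $c=uav$ and $z=uv$, where $a$ is a symbol. A subsequence of $c$ either omits or uses the displayed $a$, so $F_c\le XF_z+F_uF_v$.

The number $P_s=[X^s]F_uF_v$ counts pairs $(u',v')$ with $u'\preceq u$, $v'\preceq v$ and $|u'|+|v'|=|z|-s$. Call a pair *movable* if $v'$ is nonempty and $u'b\preceq u$, where $b$ is the first symbol of $v'$.

The map $(u',v')\mapsto(u'b,v')$ shows that at most $P_{s-1}$ pairs are movable. Any other pair is determined by the word $u'v'\in D_s(z)$, since $u'$ is then the longest prefix of this word that is a subsequence of $u$. Hence $P_s\le P_{s-1}+N_s(z)$. Iterating gives $F_uF_v\le F_z/(1-X)$. ∎

Suppose that $d_L(c,c')=2d$, and let $z$ be a longest common subsequence. Then $D_{t-d}(z)\subseteq D_t(c)\cap D_t(c')$. By (1), an upper bound on

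$$R=\frac{N_t(c)}{N_{t-d}(z)}$$

that holds for all $c\in\mathbb F_q^n$ and $z\in D_d(c)$ is an upper bound on $1/(1-B_d(n,q,\mathrm{UBC}_t))$.

We bound $R$ in terms of the growth ratio $\rho=N_{t-d+1}(z)/N_{t-d}(z)$. Define $\mu=\min\{t,n-t\}$ and

$$A=\sum_{k=0}^d\binom dk\binom{t-d+2k}{k},\qquad 
\Lambda=[X^t]\prod_{i=0}^d(1+X+\dots+X^{a_i}),$$

where $a_0,\dots,a_d$ are nonnegative integers that sum to $n-d$ and differ by at most one. Finally, let $g_j=[X^j]G^d$ and

$$h(x)=\sum_{j=0}^tg_jx^{d-j}.$$

**Lemma 4.** *For $c\in\mathbb F_q^n$ and $z\in D_d(c)$, the following hold.*

*(a) $\rho\le n/(t-d+1)$.*

*(b) $R\le\max\{1,\rho\}^d\,\min\{A,\ \Lambda+2^d(\mu+1)^{d-1}\}$.*

*(c) $R\le h(\rho)$. The function $h$ is convex on $(0,\infty)$, $h(1)=A$, and $h(x)\le\big(x+2+\frac1{x-1}\big)^d$ for $x>1$.*

*Proof.* Part (a) follows from Lemma 2. By Lemma 1, the ratios $N_{s+1}(z)/N_s(z)$ are nonincreasing. Therefore

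$$N_{t-d+k}(z)\le\rho^kN_{t-d}(z)\quad\text{for every integer }k. \tag{3}$$

For (b), mark $d$ positions of $c$ whose deletion gives $z$, and fix an embedding in $c$ of each $y\in D_t(c)$. Let $I$ be the set of marked positions that it uses, and let $k=|I|$. These positions cut $z$ into $k+1$ possibly empty pieces. The word $y$ is determined by three data:

- the set $I$;
- the vector listing how many symbols each piece loses;
- the word in $D_{t-d+k}(z)$ formed by the unmarked symbols that are kept.

By (3), the last datum has at most $\max\{1,\rho\}^dN_{t-d}(z)$ values. The vector has $k+1$ nonnegative entries with sum $t-d+k$, so it has at most $\binom{t-d+2k}{k}$ values. Summing over $I$ gives the bound with $A$.

Each piece loses at most $t$ symbols and keeps at most $n-t$. So for $k<d$ there are also at most $(\mu+1)^{d-1}$ vectors. For $k=d$, the number of vectors is $[X^t]\prod_iT_{b_i}$, where the $b_i$ are the lengths of the pieces and $T_b=1+X+\dots+X^b$. For $b\ge a+2$,

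$$T_{a+1}T_{b-1}-T_aT_b=X^{a+1}T_{b-a-2}\ge0.$$

Balancing the lengths therefore cannot decrease this coefficient, and it is at most $\Lambda$. This completes (b).

For (c), Lemma 3 gives

$$N_t(c)\le\sum_{j=0}^tg_jN_{t-j}(z), \tag{4}$$

and (3) gives $R\le h(\rho)$. Each integer power of $x$ is convex on $(0,\infty)$, so $h$ is convex. Next,

$$h(1)=[X^t]\frac{G^d}{1-X}=\sum_{k=0}^d\binom dk[X^t]\frac{X^{d-k}}{(1-X)^{k+1}}=A.$$

For $x>1$, extending the sum to all $j$ gives $h(x)\le(xG(1/x))^d$, and $xG(1/x)=x+2+\frac1{x-1}$. ∎

We can now give the exact bound.

**Theorem 1.** *For all $q\ge2$, $d\ge1$ and $\sqrt{dn}+2d\le t\le\frac{n-d}{d+1}$,*

$$B_d(n,q,\mathrm{UBC}_t)=1-\Bigg[\sum_{k=0}^d\binom dk\binom{t-d+2k}{k}\Bigg]^{-1}.$$

*Proof.* We first show that $R\le A$. If $\rho\le1$, this is Lemma 4(b). Otherwise $1<\rho\le\bar\rho$, where $\bar\rho=n/(t-d+1)$. The assumptions on $t$ give

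$$2\le\bar\rho\le\sqrt{n/d}\le t/d-2.$$

Hence

$$h(\bar\rho)\le(\bar\rho+3)^d\le(1+t/d)^d\le\binom{t+d}{d}\le A.$$

By convexity, $R\le h(\rho)\le\max\{h(1),h(\bar\rho)\}=A$.

For equality, take

$$c=0^{a_0}1\,0^{a_1}1\cdots1\,0^{a_d},\qquad c'=0^n. \tag{5}$$

These words have distance $2d$, and $D_t(c)\cap D_t(c')=\{0^{n-t}\}$. It remains to show that $N_t(c)=A$.

Every $a_i$ is at least $t$. If we keep a given set of $k$ ones, we may therefore distribute the other $s=t-d+k$ deletions freely among the $k+1$ blocks of zeros. This gives $\binom{t-d+2k}{k}$ distinct words.

Different sets of $k<d$ ones give different words. Indeed, the number of zeros before a retained one decreases by at most $s<t$, while in $c$ these numbers differ by at least $t$ for different ones. The received word thus identifies the retained ones. Summing over all sets gives $N_t(c)=A$. ∎

For example, when $d=1$ and $\sqrt n+2\le t\le(n-1)/2$, the tight bound is $1-1/(t+2)$. It increases with the number of deletions, whereas the tight bound for $\mathrm{UDC}_t$ is $1-t/n$.

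### B. Limiting Behavior

A lower restriction on $t$ in Theorem 1 is necessary. For few deletions, a different pair of words is better.

**Theorem 2.** *Fix $d\ge1$. Let $t\ge d$ and $q\ge2$ depend arbitrarily on $n$, subject to $n-t\to\infty$. Then*

$$1-B_d(n,q,\mathrm{UBC}_t)=(1+o(1))\min\Bigg\{\frac{\binom td}{\binom nd},\ \frac1\Lambda\Bigg\}.$$

*Proof.* Put $\Gamma=\binom nd/\binom td$ and $H=1/(1-B_d(n,q,\mathrm{UBC}_t))$. We must show that $H\sim\max\{\Gamma,\Lambda\}$. By passing to subsequences, we may assume that $t/n$ converges and that $t$ is constant or tends to infinity.

If $t\to\infty$, then $\mu\to\infty$ and

$$\Lambda=\Omega(\mu^d). \tag{6}$$

To see this, choose integers $s_1,\dots,s_d$ within $\mu/(2d(d+1))$ of $t/(d+1)$, and put $s_0=t-s_1-\dots-s_d$. Every $s_i$ is within $\mu/(2(d+1))$ of $t/(d+1)$, so $0\le s_i\le a_i$ for large $\mu$. Each such vector is counted by $\Lambda$.

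*Upper bound on $H$.* Suppose that $t\to\infty$. If $\rho\le1+\mu^{-1/2}$, then Lemma 4(b) and (6) give $R\le(1+o(1))\Lambda$. Otherwise, parts (a) and (c) give

$$R^{1/d}\le\frac n{t-d+1}+2+\sqrt\mu=(1+o(1))\Gamma^{1/d}+o(\Lambda^{1/d}).$$

In both cases $R\le(1+o(1))\max\{\Gamma,\Lambda\}$.

Suppose instead that $t$ is constant. If $\rho\le1$, then $R\le A=O(1)$. If $1<\rho\le n$, divide (4) by $N_{t-d}(z)$. By (3), the terms with $j\ge1$ contribute $O(n^{d-1})$. Since $g_0=1$, Lemma 2 bounds the remaining term by

$$\frac{n^d}{t(t-1)\cdots(t-d+1)}\sim\Gamma.$$

*Lower bound on $H$.* Deleting only zeros from the word $c$ in (5) produces $\Lambda$ distinct words, so $H\ge\Lambda$. If $t/n$ has a positive limit, then $\Gamma=O(1)$, and we are done by (6).

Suppose that $t=o(n)$. Let $u$ be an alternating binary word of length $n'=n-d$, and take $c=1^du$ and $c'=0^du$. A common subsequence that starts with $0$ cannot use the prefix $1^d$ of $c$. One that starts with $1$ cannot use the prefix $0^d$ of $c'$. So the common subsequences are exactly the subsequences of $u$. Thus $d_L(c,c')=2d$ and

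$$H\ge\frac{N_t(c)}{N_{t-d}(u)}\ge\frac{N_t(u)}{N_{t-d}(u)}.$$

For an alternating binary word, $N_s(u)=\sum_{i=0}^s\binom{n'-s}{i}$ [3], [4]. When $s=o(n)$, this sum is asymptotic to its last term. Hence, for $1\le s\le t$,

$$\frac{N_s(u)}{N_{s-1}(u)}\sim\frac{(n'-2s+2)(n'-2s+1)}{s(n'-s+1)}\sim\frac ns.$$

Multiplying over $t-d<s\le t$ gives $H\ge(1-o(1))\Gamma$. ∎

For fixed $d$ and $1\ll t\ll n$, the two terms in the minimum are asymptotic to $(t/n)^d$ and $d!/t^d$. They cross at

$$t\sim(d!)^{1/(2d)}\sqrt n.$$

Below this point, the smallest possible probabilities of ambiguity on the two deletion channels agree asymptotically. Above it, they separate.

## IV. Bounds for the Uniform Deletion Channel

### A. General Bounds

In this section $q=2$, and $m=n-t\ge1$ is the number of surviving symbols. Define

$$\psi(\epsilon)=(1+\epsilon)\ln(1+\epsilon)+(1-\epsilon)\ln(1-\epsilon)=\sum_{k\ge1}\frac{\epsilon^{2k}}{k(2k-1)}.$$

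For $0\le\epsilon\le1$, we have $\epsilon^2\le\psi(\epsilon)\le\epsilon^2+\epsilon^4$.

**Theorem 3.** *Every code $C\subseteq\mathbb F_2^n$ of cardinality $M$ satisfies*

$$U_{\mathrm{UDC}_{n-m}}(C)\le\frac2M\cdot\frac{\binom{n+m-1}{m}}{\binom nm}\le\frac2M\,e^{n\psi(m/n)}.$$

*More generally, when a uniformly random codeword is sent, the probability that at most $L$ codewords contain the received word is at most $L$ times this bound.*

The proof rests on a simple observation. If $y$ is unique to a codeword $x$, then so is every word $V$ with $y\preceq V\preceq x$. We lengthen the runs of each received word in this way, and place the longer words on a small family of chains. The final count is in the style of Lubell's proof of Sperner's theorem [17].

Let $\mathcal Z$ be the set of binary words of length $n+m$ with exactly $m+1$ runs. Then

$$|\mathcal Z|=2\binom{n+m-1}{m}.$$

For $x\in\mathbb F_2^n$ and $Z\in\mathcal Z$, let $\pi_x(Z)$ be the longest prefix of $Z$, possibly empty, that consists of whole runs of $Z$ and is a subsequence of $x$.

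**Lemma 5.** *For every $x\in\mathbb F_2^n$, there is an injection $\phi_x$ from the $m$-subsets of $\{1,\dots,n\}$ into $\mathcal Z$ such that $x_S\preceq\pi_x(\phi_x(S))$ for all $S$.*

*Proof.* Given $S$, write $x_S=\sigma_1^{k_1}\cdots\sigma_r^{k_r}$ as a sequence of runs. Let $p_j\in S$ be the position in $x$ of the first symbol of run $j$. Let $e_j$ be the position of the $k_j$-th occurrence of $\sigma_j$ in $x$, counting from $p_j$ inclusive. This is no later than the last position of run $j$, so

$$0=e_0<p_1\le e_1<p_2\le e_2<\dots<p_r\le e_r.$$

Let $v_j$ be the number of occurrences of $\sigma_j$ in the interval $(e_{j-1},e_j]$ of $x$, and define

$$V(S)=\sigma_1^{v_1}\cdots\sigma_r^{v_r}.$$

Since $v_j\ge k_j$, we have $x_S\preceq V(S)\preceq x$. The leftmost embedding of $V(S)$ in $x$ ends run $j$ at $e_j$. Thus $x$ and $V(S)$ determine every $e_j$.

Fix a word $V$ that occurs as $V(S)$, and put $e_{r+1}=n$. Let $b_j$ be the number of occurrences of $\sigma_j$ in $(e_j,e_{j+1}]$, and put $b=b_1+\dots+b_r$. Let $T$ be the number of occurrences of $1-\sigma_r$ in $(e_r,n]$. The positions counted by the $v_j$, the $b_j$ and $T$ are distinct, so

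$$|V|+b+T\le n. \tag{7}$$

We first count the sets $S$ with $V(S)=V$. Choose positive run lengths $k_1,\dots,k_r$ with sum $m$. Then $p_j$ is determined: it is the $k_j$-th occurrence of $\sigma_j$ counting backward from $e_j$ inclusive. The other $k_j-1$ positions of run $j$ are among the $k_j-1+b_j$ occurrences of $\sigma_j$ in $(p_j,e_{j+1}]$. The number of sets is therefore at most

$$\sum_{k_1+\dots+k_r=m}\ \prod_{j=1}^r\binom{k_j-1+b_j}{k_j-1}
=[X^m]\prod_{j=1}^r\frac X{(1-X)^{b_j+1}}=\binom{b+m-1}{m-r}. \tag{8}$$

We next count the words $Z\in\mathcal Z$ with $\pi_x(Z)=V$. These are the words whose first $r$ runs form $V$ and whose next run is longer than $T$. Subtracting $T$ from that run, they correspond to the compositions of $n+m-|V|-T$ into $m+1-r$ positive parts. Their number is

$$\binom{n+m-|V|-T-1}{m-r}. \tag{9}$$

By (7), the quantity (9) is at least (8). So for each $V$ we can map $\{S:V(S)=V\}$ injectively into $\{Z:\pi_x(Z)=V\}$. The target sets are disjoint for different $V$, and together these maps give $\phi_x$. ∎

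*Proof of Theorem 3.* Consider the $M\binom nm$ equally likely pairs $(c,S)$ with $c\in C$ and $|S|=m$. Call a pair *good* if at most $L$ codewords contain $c_S$.

Fix $Z\in\mathcal Z$, and consider the good pairs with $\phi_c(S)=Z$. By injectivity, their codewords are distinct. If there are any such pairs, choose one, $(c,S)$, with $\pi_c(Z)$ shortest. For the codeword $c'$ of any of these pairs,

$$c_S\preceq\pi_c(Z)\preceq\pi_{c'}(Z)\preceq c'.$$

Since $(c,S)$ is good, there are at most $L$ such pairs. The total number of good pairs is thus at most $L|\mathcal Z|$, which proves the binomial bound. Finally,

$$\ln\frac{\binom{n+m-1}{m}}{\binom nm}=\sum_{i=0}^{m-1}\ln\frac{n+i}{n-i}\le n\int_0^{m/n}\ln\frac{1+s}{1-s}\,ds=n\psi(m/n).\qquad∎$$

### B. Tightness and Limiting Behavior

The exponent in Theorem 3 is asymptotically attained when $\sqrt n\ll m\ll n$, even if every codeword must be decoded with high probability.

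**Theorem 4.** *For every $\gamma\in(0,1)$, there is a constant $\kappa>1$ with the following property. If $0<\epsilon\le1/\kappa$ and $\epsilon^2n\ge\kappa$, then some code $C\subseteq\mathbb F_2^n$ satisfies*

$$\ln|C|\ge(1-\gamma)\epsilon^2n,\qquad W_{\mathrm{DC}_{1-\epsilon}}(C)\ge1-2e^{-\epsilon^2n/\kappa}.$$

The proof is in the appendix. As in the Morse-like codebooks of [10], information is carried by runs of two lengths. Short runs have length of order $1/\epsilon$, so that they rarely vanish. Long runs have length of order $1/\epsilon^2$, so that even after the deletions they rarely fit inside a short run.

**Corollary 1.** *Consider binary codes on $K=\mathrm{UDC}_{n-m}$ as $n\to\infty$.*

*(a) If $m=o(\sqrt n)$, then every code has $U_K(C)\le(2+o(1))/M$. If also $m\to\infty$, this value is attained for every $2\le M\le n$.*

*(b) If $m/\sqrt n\to\infty$ and $m=o(n)$, then for fixed $\eta\in(0,1)$, the largest code with $U_K(C)\ge\eta$ has*

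$$\ln M=(1+o(1))\,m^2/n.$$

*The same holds with $W_K$ in place of $U_K$.*

*Proof.* The upper bounds follow from Theorem 3 and $W_K\le U_K$. The lower bound in (b) follows from Theorem 4 with $\epsilon=m/n$, together with (2).

For (a), take a word with three runs of nearly equal length, its complement, and any $M-2$ words with two runs. Each of the first two codewords keeps all three runs with probability $1-o(1)$, and its output is then unique. ∎

A decoder that never outputs a wrong codeword must declare failure whenever two codewords contain the received word. Hence the supremum of the rates $n^{-1}\log_2M$ achievable with $U_{\mathrm{DC}_p}\to1$ is the *zero-undetected-error capacity*, or erasures-only capacity, of the binary deletion channel. See [18] for this notion on memoryless channels. We denote it by $C_u(p)$.

**Corollary 2.** *For $0<p<1$, we have $C_u(p)\le\psi(1-p)/\ln2$. Moreover,*

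$$\lim_{p\to1}\frac{C_u(p)}{(1-p)^2}=\frac1{\ln2}.$$

*Proof.* Conditioned on output length $m$, the channel $\mathrm{DC}_p$ is $\mathrm{UDC}_{n-m}$. Since $m/n\to1-p$ in probability, Theorem 3 shows that $U_{\mathrm{DC}_p}\to0$ at every rate above $\psi(1-p)/\ln2$. Conversely, for each $\gamma$, Theorem 4 gives $C_u(p)\ge(1-\gamma)(1-p)^2/\ln2$ once $1-p\le1/\kappa$. ∎

For $0<\epsilon\le0.08$, we have $(\epsilon^2+\epsilon^4)/\ln2<0.1185\,\epsilon$. By [11], $C_u(p)$ is therefore strictly below the Shannon capacity for $0.92\le p<1$. In this range, the list version of Theorem 3 says more. For every sequence of binary codes whose rates approach the Shannon capacity, the received word lies in exponentially many codewords with probability tending to one.

## V. Observations

The bound $B_d(n,q,\mathrm{UDC}_t)$ of [1] does not depend on $q$, and neither do Theorems 1 and 2. The number of decodable codewords does. With a third symbol, the order of the run symbols carries information. The familiar method of repeating each symbol (see, e.g., [19]) then gives an exponent linear in $m$.

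**Lemma 6.** *There is an absolute constant $\beta>0$ such that for $q\ge3$, all sufficiently large $m$ and all $n>m$, some $C\subseteq\mathbb F_q^n$ has $\ln|C|\ge\beta m$ and $W_{\mathrm{UDC}_{n-m}}(C)\ge1-2e^{-\beta m}$.*

*Proof.* Fix $\theta>0$ so small that $\binom rb^23^b\le2^{r/2}$ for all $r$, where $b=\lfloor2\theta r\rfloor$. Put $\epsilon=m/n$, $\ell=\lceil\ln(2/\theta)/\epsilon\rceil$ and $r=\lfloor n/\ell\rfloor=\Theta(m)$.

At least $2^r$ ternary words of length $r$ have no two equal adjacent symbols. Among them, choose a $b$-deletion correcting outer code of size at least $2^{r/2}$. Repeat each symbol $\ell$ times, and extend the last run to reach length $n$.

On $\mathrm{DC}_{1-\epsilon}$, each run vanishes independently with probability at most $\theta/2$. Except with probability $e^{-\theta r/6}$, at most $\theta r$ runs vanish, and the output has at least $r-b$ runs. Its sequence of run symbols is a subsequence of the outer word of every codeword containing the output. So only one codeword contains it. Now apply (2). ∎

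Each received word is unique to at most one codeword, so $M\,U_{\mathrm{UDC}_{n-m}}(C)\le q^m$. For fixed $q\ge3$, the exponent $m^2/n$ in Corollary 1(b) is thus replaced by $\Theta(m)$.

We leave three questions.

1. What is the exact value of $B_d(n,q,\mathrm{UBC}_t)$ outside the range of Theorem 1? In particular, for fixed $d$ and large $n$, is it attained with $c'=0^n$ for all $t>(n-d)/(d+1)$?
2. What is the second term in the expansion of $C_u(p)$ as $p\to1$?
3. What is the best constant in the exponent $\Theta(m)$ for ternary codes when $m=o(n)$?

## VI. Conclusion

For the uniform subsequence channel, we found the tight bound on the probability of unique decoding exactly for $\sqrt{dn}+2d\le t\le(n-d)/(d+1)$. We also found its asymptotics for fixed $d$ whenever $t\ge d$ and $n-t\to\infty$. For binary codes on the uniform deletion channel, we proved a bound that depends on the cardinality. Its constant is tight when $o(\sqrt n)$ symbols survive, and its exponent is tight when $\sqrt n\ll n-t\ll n$. This bound and the matching construction determine the leading term of the zero-undetected-error capacity of the binary deletion channel as $p\to1$.

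## VII. Appendix

### A. Proof of Theorem 4

*Parameters.* Choose $\theta\in(0,1/20)$ small, and then an integer $Q\ge2$ large, so that $\alpha=\ln(4Q/\theta)$ satisfies

$$\frac{\ln Q-18\theta\alpha}{(1+\theta)\alpha}>1-\gamma. \tag{10}$$

This is possible because $(\ln Q)/\alpha\to1$ as $Q\to\infty$. Define

$$\ell_0=\Big\lceil\frac\alpha\epsilon\Big\rceil,\quad
\ell_1=\Big\lceil\frac{(1+\theta)\ell_0}{\epsilon}\Big\rceil,\quad
w=\Big\lfloor\frac n{\ell_1+Q\ell_0}\Big\rfloor,\quad r=Qw+1.$$

As $\kappa\to\infty$, uniformly over the permitted $\epsilon$ and $n$, we have $\ell_0\to\infty$ and

$$w=(1+o(1))\frac{\epsilon^2n}{(1+\theta)\alpha}\to\infty. \tag{11}$$

Put $s=\theta w$ and $b=\lfloor9s\rfloor$. We take $\kappa$ large enough that $s\ge3$, so that $b\ge8s+2$.

*The code.* Let $\mathcal U$ be the set of binary words of length $r$ and weight $w$ that end in $0$. Then $|\mathcal U|=\binom{Qw}{w}\ge Q^w$. The function $x\mapsto(2er/x)^{2x}$ is increasing for $0<x\le2r$, and $r\le2Qw$. Hence

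$$\binom rb^22^b\le\Big(\frac{2er}{b}\Big)^{2b}\le\Big(\frac{4eQ}{9\theta}\Big)^{18\theta w}\le e^{18\theta\alpha w}.$$

So $\mathcal U$ contains a $b$-deletion correcting code $C_0$ with $\ln|C_0|\ge w(\ln Q-18\theta\alpha)$. By (10) and (11), this is at least $(1-\gamma)\epsilon^2n$ for large $\kappa$.

For $u\in C_0$, let $c(u)$ be the binary word of length $n$ that starts with $0$ and has $r$ runs, where run $i<r$ has length $\ell_{u[i]}$. The last run has length

$$n-w\ell_1-(Q-1)w\ell_0\ge w\ell_0\ge\ell_0.$$

Let $C=\{c(u):u\in C_0\}$. We call run $i$ *long* if $u[i]=1$.

*The deletions.* Send $c(u)$ through $\mathrm{DC}_{1-\epsilon}$. Call a run *lost* if none of its symbols survive. Call a long run *weak* if at most $\ell_0$ of its symbols survive.

Each run is lost with probability at most $e^{-\epsilon\ell_0}\le\theta/(4Q)$. The expected number of lost runs is therefore at most $s/2$.

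The number of survivors in a long run has mean $\nu\ge(1+\theta)\ell_0$ and variance at most $\nu$. By Chebyshev's inequality, the run is weak with probability at most

$$\frac\nu{(\nu-\ell_0)^2}\le\frac{1+\theta}{\theta^2\ell_0}\le\frac\theta2$$

for large $\kappa$. The expected number of weak runs is thus also at most $s/2$.

Different runs are independent. By the Chernoff bound, at most $s$ runs are lost and at most $s$ are weak, except with probability $2e^{-s/6}$. By (11), this probability is at most $2e^{-\epsilon^2n/\kappa}$ for large $\kappa$.

*Unique decoding.* Suppose that both counts are at most $s$, and that the output $y$ is a subsequence of $c(u')$ for some $u'\in C_0$. We show that $u'=u$.

Each lost run removes at most two boundaries between runs, so $y$ has $r'\ge r-2s$ runs. For each run $j$ of $y$, choose a run $i_j$ of $c(u)$ that contributes to it. Then $i_1<\dots<i_{r'}$.

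Fix an embedding of $y$ in $c(u')$. Let $J_j$ be the interval of run indices of $c(u')$ from the first to the last one used by run $j$ of $y$. Consecutive runs of $y$ have different symbols, so these intervals are disjoint and increasing. An interval that is not a singleton has at least three elements. Hence at most $(r-r')/2\le s$ intervals are not singletons.

Discard $j$ if $J_j$ is not a singleton, if run $i_j$ is weak, or if $r\in J_j$. At least $r-4s-1$ indices remain. For each of them, write $J_j=\{i'_j\}$ and consider the pair $(u[i_j],u'[i'_j])$.

No pair equals $(1,0)$. Indeed, if $u[i_j]=1$, then run $j$ of $y$ has more than $\ell_0$ symbols. It lies within the single run $i'_j<r$ of $c(u')$, which must therefore be long.

At most $4s+1$ positions of $u$ are missing from the remaining $i_j$. So at least $w-4s-1$ pairs equal $(1,1)$. Since $u'$ has weight $w$, at most $4s+1$ pairs equal $(0,1)$.

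The pairs with equal entries now give a common subsequence of $u$ and $u'$ of length at least $r-8s-2\ge r-b$. Since $C_0$ corrects $b$ deletions, $u'=u$. ∎
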